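\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{tr}}

\title{\vspace{-2cm}Team Variance with Covariance Terms: Transcendental Optima and Undecidability in Stochastic Games with Separately Controlled Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $n$ players who control separate ergodic Markov chains and observe only their own chain. Xia (2025) proved that a stationary deterministic policy minimizes their team variance. We determine how far this theorem extends among long-run quadratic criteria. Such a criterion weights the covariance matrix of the rewards by a rational positive semidefinite matrix $\bm W$ with positive diagonal, and adds a rational positive semidefinite form in their means. Stationary policies are optimal in all games if and only if $\bm W$ is diagonal. In general, the worst ratio of the optimum to the stationary optimum is the smallest eigenvalue of $\bm W$ scaled to unit diagonal. One nonzero covariance weight, however small, has two further consequences. There is a rational game whose optimal value is transcendental and is attained by no finite-memory policy, and it is undecidable whether a given game has a stationary optimal policy. Both results hold with two active players, two actions each, a bounded number of states, and transition probabilities arbitrarily close to uniform. They apply to team variance itself once the team includes a passive member, such as the main grid, whose reward is a nonzero rational multiple of the others' total. For rational games with positive transition probabilities, the optimal value can still be approximated to any accuracy.
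\end{abstract}

\textbf{Keywords}: stochastic game, team variance, covariance, stationary policy, Sturmian word, undecidability

\section{Introduction}\label{sec_intro}

When several units deliver random rewards to one system, the risk depends on how much each reward fluctuates and on whether the fluctuations coincide. Variance measures the first effect and covariance the second. For a single decision-maker, the long-run variance of a Markov decision process (MDP) is a classical criterion \citep{Filar89}. Dynamic programming does not apply to it, yet an ergodic MDP still has a stationary optimal policy.

\citet{Xia25} extended this fact to $n$ players with separately controlled chains and local observations. His criterion, the team variance, adds the players' variances to the dispersion of their means. He showed that a single scalar signal decouples the problem into $n$ standard MDPs. Hence a stationary deterministic policy is optimal among all history-dependent policies (his Theorem~2), and his decentralized policy iteration searches this finite class. For rational data, the optimum is therefore a rational number that a finite computation finds. Team variance contains no covariance term. In the motivating application, however, the main grid absorbs the \emph{total} power exchanged by the microgrids. It is natural to ask whether the theory can take this into account.

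One stream of related work studies independent chains with coupled payoffs. \citet{Altman08} and \citet{Etesami24} treat stationary equilibria. \citet{Becker04} treat cooperative problems with a finite horizon, and \citet{Petrik07} optimize the average reward over stationary local policies. \citet{Hu25} optimize the mean and variance of a common reward, also over stationary policies. These works do not tell us when stationary policies are optimal for a team. Under partial information, it is well known that access to a clock can help \citep{Singh94}.

A second stream concerns blind MDPs, whose controller never sees the state. Their long-run average problem is undecidable \citep{Madani03}. \citet{Chatterjee24} proved that under an ergodicity condition the value can be approximated, while the exact threshold problem remains undecidable. This is the closest earlier work to our computability results. It does not apply directly, since each of our players sees their own state and can react to it.

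A third stream concerns aperiodic optima. Convex costs favor evenly spaced sequences, which are called Sturmian when their density is irrational \citep{Hubbard78,Bak82,Hajek85}. Such sequences are the optima of certain lattice gases \citep{vanEnter20} and matrix products \citep{Bousch02,Hare11}. These examples rely on a specially tuned real parameter or on infinitely many prescribed interactions, so they do not supply a finite model with rational data. \citet{Guilmant26} recently found rational solvency games with aperiodic optimal strategies. There the state space is infinite and the aperiodicity is in the state.

In this paper, we keep the dynamics and information structure of \citet{Xia25} and let the criterion range over a class of quadratic criteria that contains team variance. Our first contribution is to find the exact range of his Theorem~2 in this class (Theorem~\ref{thm_class}) and the exact worst-case loss of stationary policies (Theorem~\ref{thm_price}). Our second and main contribution is to show that, for \emph{every} criterion in the class with a covariance term, neither finite memory nor a better algorithm restores exact optimality. We construct a rational game with two active players, of 10 and 4 states, in which every optimal policy uses one action with frequency $4-\sqrt{15}$ and the optimal value is transcendental (Theorem~\ref{thm_trans}). We know of no earlier example of a transcendental long-run value in a finite control problem with rational costs and positive rational transition probabilities. With 72 and 4 states, optimality of stationary policies is undecidable (Theorem~\ref{thm_undec}). Approximation remains possible in these games (Theorem~\ref{thm_approx}).

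The proofs have two new ingredients. The first uses a single covariance term to make both players ignore their states and follow a common sequence of actions. The second is a cost on sequences for which the parameter that selects an irrational density telescopes to a rational number, while the optimal value is transcendental.

Section~\ref{sec_model} defines the criteria and Section~\ref{sec_result} proves the results. Section~\ref{sec_example} returns to the microgrid application, and Section~\ref{sec_conclusion} concludes.

\section{Problem Formulation}\label{sec_model}

There are $n\ge2$ players. Player $i$ has a finite state space $\mathcal S_i$, a finite action space $\mathcal A_i$, and a fixed initial state. At time $t=0,1,\dots$, this player is in state $s_{i,t}$, takes action $a_{i,t}$, and receives reward $r_{i,t}$. We use the model of \citet{Xia25}.

\begin{assumption}\label{assm_1}\textbf{(Separately controlled chains)}
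We have $r_{i,t}=r_i(s_{i,t},a_{i,t})$. Given the past, the next states are drawn independently from the distributions $p_i(\cdot|s_{i,t},a_{i,t})$.
\end{assumption}

\begin{assumption}\label{assm_2}\textbf{(Local observations)}
Each player acts on the basis of their own history and independent private randomization.
\end{assumption}

\begin{assumption}\label{assm_3}\textbf{(Ergodicity)}
Each player's chain is irreducible and aperiodic under every stationary policy.
\end{assumption}

All games below satisfy these assumptions. We write $\mathcal U^{\rm HR}$, $\mathcal U^{\rm SR}$ and $\mathcal U^{\rm SD}$ for the history-dependent randomized, stationary randomized and stationary deterministic joint policies. A player's policy has \emph{finite memory} if it is implemented by a controller with finitely many memory states and time-independent rules for choosing actions and updating the memory. These rules may randomize with arbitrary real probabilities. Periodic policies are a special case.

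Let $\bm r_t=(r_{1,t},\dots,r_{n,t})^\top$. Under $u\in\mathcal U^{\rm HR}$, the mean vector and covariance matrix of the rewards over the first $T$ epochs are
\[
\bm\mu_T=\frac1T\sum_{t<T}\E^u[\bm r_t],\qquad
\bm\Sigma_T=\frac1T\sum_{t<T}\E^u\big[(\bm r_t-\bm\mu_T)(\bm r_t-\bm\mu_T)^\top\big].
\]
A \emph{quadratic criterion} is a pair $(\bm W,\bm B)$ of rational symmetric positive semidefinite $n\times n$ matrices with $W_{ii}>0$ for all $i$. It defines
\begin{equation}\label{eq_J}
J^u_T=\tr(\bm W\bm\Sigma_T)+\bm\mu_T^\top\bm B\bm\mu_T
=\frac1T\sum_{t<T}\E^u[\bm r_t^\top\bm W\bm r_t]+\bm\mu_T^\top(\bm B-\bm W)\bm\mu_T
\end{equation}
and $J^u=\limsup_{T\to\infty}J^u_T$. Let $J^*$, $J^{\rm SR}$ and $J^{\rm SD}$ be the infima of $J^u$ over the three policy spaces. A policy is \emph{optimal} if $J^u=J^*$.

Team variance is the case $\bm W=\bm I$, $\bm B=\bm I-\frac1n\bm1\bm1^\top$. By bounded convergence, $J^u$ then agrees with the definition of \citet{Xia25} whenever the pathwise limits in that definition exist. Two other cases are worth keeping in mind.

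\medskip
\noindent\textbf{Example 1 (a covariance weight).} Keep this $\bm B$ and take $\bm W=(1-\kappa)\bm I+\kappa\bm1\bm1^\top$, with rational $\kappa\in[-\frac1{n-1},1]$. The criterion is team variance plus $\kappa$ times the sum of the off-diagonal covariances. For $\kappa=1$, the term $\tr(\bm W\bm\Sigma_T)$ is the variance of the total reward.

\medskip
\noindent\textbf{Example 2 (a passive member).} Add to the team a member who makes no decisions and receives $\theta\sum_i r_{i,t}$, with $\theta$ rational. The team variance of all $n+1$ members is (\ref{eq_J}) with
\[
\bm W=\bm I+\theta^2\bm1\bm1^\top,\qquad \bm B=\bm W-\frac{(1+\theta)^2}{n+1}\bm1\bm1^\top .
\]
Here the objective of \citet{Xia25} is unchanged. The only departure from his model is that one member's reward depends on the others.

\section{Main Results}\label{sec_result}

Fix a quadratic criterion. We begin with stationary policies, on which the covariance weights have no effect. Let $\bm D$ be the diagonal part of $\bm W$.

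\begin{lemma}\label{lem_stat}
The infimum $J^{\rm SR}$ is attained, and every $u\in\mathcal U^{\rm HR}$ satisfies
\begin{equation}\label{eq_diag}
\liminf_{T\to\infty}\big[\tr(\bm D\bm\Sigma_T)+\bm\mu_T^\top\bm B\bm\mu_T\big]\ge J^{\rm SR}.
\end{equation}
If $B_{ii}\le W_{ii}$ for all $i$, then $J^{\rm SD}=J^{\rm SR}$.
\end{lemma}

\begin{proof}
Let $x_i$ be the vector of expected state-action frequencies of player $i$ up to time $T$. The bracket in (\ref{eq_diag}) equals
\[
\Phi(x_1,\dots,x_n)=\sum_iW_{ii}\langle x_i,r_i^2\rangle+\bm\mu^\top(\bm B-\bm D)\bm\mu,\qquad \mu_i=\langle x_i,r_i\rangle .
\]
Every limit point of $x_i$ lies in the polytope $\mathcal X_i$ of steady-state frequencies of stationary policies, whose vertices belong to deterministic policies \citep[Sections 8.8--8.9]{Puterman94}. Thus the left side of (\ref{eq_diag}) is at least the minimum of $\Phi$ over $\prod_i\mathcal X_i$.

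The players' processes are independent, so for $i\ne j$,
\begin{equation}\label{eq_cov}
(\bm\Sigma_T)_{ij}=\frac1T\sum_{t<T}(\E r_{i,t}-\mu_{T,i})(\E r_{j,t}-\mu_{T,j}).
\end{equation}
If player $j$ uses a stationary policy, then $\E r_{j,t}$ converges and (\ref{eq_cov}) tends to zero. Hence $J^u=\Phi$ on $\mathcal U^{\rm SR}$, and $J^{\rm SR}=\min\Phi$. If $B_{ii}\le W_{ii}$ for all $i$, then $\Phi$ is concave in each $x_i$ separately. We can then move the components of a minimizer to vertices one at a time.
\end{proof}

Let $\Lambda$ be the smallest eigenvalue of $\bm D^{-1/2}\bm W\bm D^{-1/2}$. This matrix has trace $n$. Thus $0\le\Lambda\le1$, and $\Lambda=1$ exactly when $\bm W$ is diagonal.

\begin{theorem}\label{thm_price}
Every game satisfies $J^*\ge\Lambda J^{\rm SR}$. The infimum of $J^*/J^{\rm SR}$ over games with $J^{\rm SR}>0$ equals $\Lambda$.
\end{theorem}

\begin{proof}
The matrices $\bm W-\Lambda\bm D$, $\bm\Sigma_T$ and $(1-\Lambda)\bm B$ are positive semidefinite. So $J_T^u$ is at least $\Lambda$ times the bracket in (\ref{eq_diag}), which proves the inequality.

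For sharpness, choose $\bm v\ne\bm0$ with $\bm v^\top\bm W\bm v=\Lambda\bm v^\top\bm D\bm v$, and let $0<\eta<1$. Player $i$ has states $s=\pm1$ and reward $v_is$. The state changes sign with probability $1-\eta^2$ under action 1, and with probability $1-\eta$ under action 0. Under any stationary policy, the steady-state mean of $s$ has absolute value at most $\eta/(2+\eta)$. Hence $J^{\rm SR}\to\bm v^\top\bm D\bm v>0$ as $\eta\to0$.

Now let each player take action 1 exactly when $s_{i,t}=(-1)^t$. Then $(-1)^ts_{i,t}$ is a Markov chain that leaves $+1$ with probability $\eta^2$ and leaves $-1$ with probability $\eta$. Its mean tends to $(1-\eta)/(1+\eta)$. So $\bm\mu_T\to\bm0$, and (\ref{eq_cov}) gives
\begin{equation}\label{eq_period2}
J^u=\bm v^\top\bm D\bm v+\Big(\frac{1-\eta}{1+\eta}\Big)^2\bm v^\top(\bm W-\bm D)\bm v .
\end{equation}
This tends to $\Lambda\bm v^\top\bm D\bm v$ as $\eta\to0$.
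\end{proof}

We can now identify the criteria for which the optimality statement in Theorem~2 of \citet{Xia25} holds.

\begin{theorem}\label{thm_class}
Every game has an optimal policy in $\mathcal U^{\rm SR}$ if and only if $\bm W$ is diagonal. Every game has an optimal policy in $\mathcal U^{\rm SD}$ if and only if $\bm W$ is diagonal and $B_{ii}\le W_{ii}$ for all $i$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_stat} and Theorem~\ref{thm_price}, only the necessity of $B_{ii}\le W_{ii}$ remains. Give player $i$ one state and two actions with rewards $\pm1$, and give the others reward zero. Both stationary deterministic policies cost $B_{ii}$, whereas tossing a fair coin at each epoch costs $W_{ii}$.
\end{proof}

\noindent\textbf{Remark 1.} A policy in $\mathcal U^{\rm SR}$ that attains $J^{\rm SR}$ is a Nash equilibrium for every quadratic criterion. Indeed, after a unilateral deviation all the terms (\ref{eq_cov}) still tend to zero, so (\ref{eq_diag}) applies. In Example~1, the criterion coincides with team variance on all of $\mathcal U^{\rm SR}$. No comparison of stationary policies, such as the difference formula of \citet{Xia25}, can therefore detect $\kappa$.

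\medskip
The proof of Theorem~\ref{thm_price} uses only period two, which might suggest that periodic policies can take over the role of stationary ones. We now show that they cannot. Suppose that $\bm W$ is not diagonal, and number the players so that $W_{12}\ne0$. For rational $\delta\in(0,1)$, call a game \emph{$\delta$-uniform} if it has the following form.
\begin{itemize}
\item Players 1 and 2 have actions $\{0,1\}$. Their rewards lie in $\{-1,0,1\}$ and depend only on the state.
\item For $i=1,2$, every $p_i(s'|s,a)$ is a rational number between $(1-\delta)/|\mathcal S_i|$ and $(1+\delta)/|\mathcal S_i|$.
\item Any other player has one state, one action and reward zero.
\end{itemize}

We will simulate costs on binary sequences by such games. Let $\|\cdot\|$ denote the maximum norm and its induced matrix norm. A \emph{word cost} of dimension $d$ consists of $\bm A_0,\bm A_1\in\mathbb Q^{d\times d}$, vectors $\bm b,\bm c\in\mathbb Q^d$ with $\|\bm b\|\le1$, and $\gamma\in\mathbb Q$. For a binary sequence $w=w_0w_1\cdots$, put
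\begin{equation}\label{eq_H}
g(w_s\cdots w_t)=\bm c^\top\bm A_{w_t}\cdots\bm A_{w_s}\bm b,\qquad
H_T(w)=\sum_{0\le s\le t<T}g(w_s\cdots w_t)-\gamma\sum_{t<T}w_t .
\end{equation}
We call $w_s\cdots w_t$ a \emph{window} of $w$. The sequence is \emph{admissible} if it has no two consecutive ones. Let $u(w)$ be the policy in which players 1 and 2 both take action $w_t$ at time $t$. Below, $O(1)$ denotes a quantity bounded uniformly in $T$, in the policy and in the sequence.

\begin{lemma}\label{lem_sim}
Let $W_{12}\ne0$, and take a word cost with $\|\bm A_0\|,\|\bm A_1\|\le\delta/(2(d+4)^2)$. One can compute a $\delta$-uniform game with $|\mathcal S_1|=d+4$ and $|\mathcal S_2|=4$, and rational numbers $J_0$ and $\nu,\epsilon>0$, with the following properties for all initial states.
\begin{itemize}
\item[(a)] If $w$ is admissible, then $T(J_T^{u(w)}-J_0)=\nu\epsilon H_T(w)+O(1)$.
\item[(b)] For every $u\in\mathcal U^{\rm HR}$ there is an admissible $w$ such that, with $\alpha_t=\mathbb P^u(a_{1,t}=1)$,
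\begin{equation}\label{eq_key}
\boxed{\;T(J^u_T-J_0)\ \ge\ \nu\epsilon H_T(w)+\frac\nu4\sum_{t<T}|\alpha_t-w_t|-O(1).\;}
\end{equation}
\item[(c)] The policy that always takes action 0 attains $J^{\rm SR}$.
\end{itemize}
\end{lemma}

\begin{proof}
First, we construct the game. As in \citet{Turakainen69}, we encode signed matrices as small perturbations of the uniform transition matrix. Let
\[
\mathcal S_1=\{1,\dots,d,z,+,-,o\},\qquad \mathcal S_2=\{z,+,-,o\},\qquad K_i=|\mathcal S_i| .
\]
The reward is $1$ in state $+$, is $-1$ in state $-$, and is zero elsewhere. For states $e,s\in\mathcal S_i$, put $y_e(s)=\mathbf 1\{s=e\}-1/K_i$. For player 1, put $\bm y(s)=(y_1(s),\dots,y_d(s))^\top$. Define
\[
L=2\|\bm c\|_1+|\gamma|,\qquad \epsilon=\frac1{4L+1},\qquad \nu=2|W_{12}|\eta^4,\qquad \sigma_1=1,\quad\sigma_2=-\mathrm{sign}(W_{12}),
\]
where $\eta>0$ is a rational number chosen below. Also let $\ell_1(s,a)=\bm c^\top\bm A_a(\bm y(s)+\bm b)-\gamma a$ and $\ell_2=0$. Set $p_i(e|s,a)=1/K_i+\Delta_e$, where
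\begin{align*}
(\Delta_1,\dots,\Delta_d)^\top&=\bm A_a(\bm y(s)+\bm b)\quad\text{(player 1 only)}, &
\Delta_z&=\eta a,\\
\Delta_+-\Delta_-&=\sigma_i\eta\,(\eta a-y_z(s)), &
\Delta_++\Delta_-&=\frac{\nu}{W_{ii}}\big(a+\epsilon\ell_i(s,a)\big),
\end{align*}
and $\Delta_o$ is minus the sum of the other perturbations. The hypothesis gives $|\Delta_e|\le\delta/K_1^2$ for $e=1,\dots,d$. Choose $\eta$ so small that the same bound holds for $e=z,+,-$ and both players. Then $|\Delta_o|\le\delta/K_1$, and the game is $\delta$-uniform.

Second, we evaluate an arbitrary policy. Write $\beta_t=\mathbb P^u(a_{2,t}=1)$ and $\alpha_{-1}=\beta_{-1}=0$. Given the history and the action at time $t$, the expectation of $y_e(s_{i,t+1})$ is $\Delta_e$. In particular, $\E y_z(s_{1,t})=\eta\alpha_{t-1}$ for $t\ge1$, and similarly for player 2. Therefore, for $t\ge1$,
\begin{gather*}
\E r_{1,t+1}=\eta^2(\alpha_t-\alpha_{t-1}),\qquad
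\E r_{2,t+1}=\sigma_2\eta^2(\beta_t-\beta_{t-1}),\\
W_{ii}\,\E r_{i,t+1}^2=\frac{2W_{ii}}{K_i}+\nu\,\E\big[a_{i,t}+\epsilon\ell_i(s_{i,t},a_{i,t})\big].
\end{gather*}
The means telescope, so $\bm\mu_T=O(1/T)$ under every policy. Put $J_0=2W_{11}/K_1+2W_{22}/K_2$ and $F_T=\sum_{t<T}\E\ell_1(s_{1,t},a_{1,t})$. By independence and (\ref{eq_J}),
\begin{align}
T(J_T^u-J_0)&=\nu\sum_{t<T}\big[\alpha_t+\beta_t-(\alpha_t-\alpha_{t-1})(\beta_t-\beta_{t-1})\big]+\nu\epsilon F_T+O(1)\nonumber\\
&=\nu\sum_{t<T}\phi_t+\nu\epsilon F_T+O(1),\label{eq_exact}
\end{align}
where
\[
\phi_t=\alpha_t(1-\beta_t)+(1-\alpha_t)\beta_t+\alpha_t\beta_{t-1}+\alpha_{t-1}\beta_t\ge0 .
\]
The first two terms of $\phi_t$ penalize disagreement between the players, and the last two penalize consecutive ones.

Third, we compare $F_T$ with $H_T(w)$ for an arbitrary binary sequence $w$. Let $e_t=|\alpha_t-w_t|=\mathbb P^u(a_{1,t}\ne w_t)$. Define $\bm x_0=\bm0$, $\bm x_{t+1}=\bm A_{w_t}(\bm x_t+\bm b)$ and $\bar{\bm x}_t=\E\bm y(s_{1,t})$. Then
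\[
H_T(w)=\sum_{t<T}(\bm c^\top\bm x_{t+1}-\gamma w_t),\qquad
F_T=\sum_{t<T}(\bm c^\top\bar{\bm x}_{t+1}-\gamma\alpha_t).
\]
Moreover,
\[
\bar{\bm x}_{t+1}-\bm x_{t+1}=\bm A_{w_t}(\bar{\bm x}_t-\bm x_t)+\E\big[(\bm A_{a_{1,t}}-\bm A_{w_t})(\bm y(s_{1,t})+\bm b)\big].
\]
Since $\|\bm A_a\|\le1/4$, the errors $\rho_t=\|\bar{\bm x}_t-\bm x_t\|$ satisfy $\rho_0\le1$ and $\rho_{t+1}\le\rho_t/2+e_t$. Thus $\sum_{t<T}\rho_{t+1}\le1+2\sum_{t<T}e_t$, and
\begin{equation}\label{eq_compare}
|F_T-H_T(w)|\le L\sum_{t<T}e_t+O(1).
\end{equation}

Finally, we prove the three claims. Under $u(w)$ with $w$ admissible, we have $\phi_t=e_t=0$. This gives (a).

For (b), let $w_t=1$ exactly when $\alpha_t>\frac12\ge\alpha_{t-1}$. This sequence is admissible. If $\alpha_t\le\frac12$ or $w_t=1$, then $e_t=\min(\alpha_t,1-\alpha_t)\le\phi_t$. Otherwise $\alpha_t$ and $\alpha_{t-1}$ both exceed $\frac12$, and $\phi_t\ge\alpha_t(1-\beta_t)+\alpha_{t-1}\beta_t>\frac12$. So $\phi_t\ge e_t/2$ in every case. Now (\ref{eq_key}) follows from (\ref{eq_exact}), (\ref{eq_compare}) and $\epsilon L\le\frac14$.

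For (c), note that under a stationary policy $\alpha_t$ and $\beta_t$ have limits $\alpha$ and $\beta$, and $\phi_t\to\alpha+\beta$. Apply (\ref{eq_compare}) to the all-zero sequence. By (\ref{eq_exact}), the cost of this policy exceeds that of always taking action 0 by at least $\nu(\alpha+\beta-\epsilon L\alpha)\ge0$.
\end{proof}

Next we construct a word cost whose optimum is aperiodic. Let
\[
\omega=4-\sqrt{15},\qquad\text{so that}\qquad 1/\omega=8-\omega,\qquad 1/8<\omega<0.13 .
\]
Call a window with $k$ letters and $N$ ones \emph{balanced} if $|N-\omega k|<1$. Following the convexity principle of \citet{Hubbard78} and \citet{Hajek85}, we charge each window a strictly convex function of $N$. One particular value of $\gamma$ then makes balanced windows optimal. This value is an infinite series involving $\lfloor\omega k\rfloor$, and the difficulty is to make it rational.

Fix an integer $Z\ge2$, put $\lambda=1/Z$, and define
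\[
\mathcal C=\{(k,j)\in\mathbb Z^2:1\le j<\omega k\},\qquad Q(k,j)=k^2-8kj+j^2,\qquad S=\sum_{(k,j)\in\mathcal C}Q(k,j)\lambda^k .
\]
We use the map $\tau(k,j)=(8k-j,k)$. It is a bijection of $\mathbb Z^2$ with inverse $(k,j)\mapsto(j,8j-k)$, and it preserves $Q$. Unimodular substitutions in sums of this kind go back to \citet{Mahler29}. A point $(k,j)$ lies in $\tau\mathcal C$ exactly when $1\le8j-k<\omega j$. Since $8-\omega=1/\omega$, this means that $(k,j)\in\mathcal C$ and $k<8j$. Hence we have the disjoint union
\begin{equation}\label{eq_cone}
\mathcal C=\mathcal C_0\sqcup\tau\mathcal C,\qquad \mathcal C_0=\{(h+8l,\,l):h\ge0,\ l\ge1\}.
\end{equation}
For any polynomial $f$ with rational coefficients, $\sum_{\mathcal C_0}f(k,j)\lambda^k$ is rational, since it is a combination of products of differentiated geometric series.

\begin{lemma}\label{lem_word}
There are a word cost of dimension $6$ with $\|\bm A_0\|,\|\bm A_1\|\le8\lambda$, a number $V$ with $V+S\in\mathbb Q$, and a function $E\ge0$ on finite binary words that vanishes exactly on the balanced ones, such that every binary sequence $w$ satisfies
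\begin{equation}\label{eq_ground}
H_T(w)=TV+\sum_{0\le s\le t<T}E(w_s\cdots w_t)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
For integers $m\ge0$, let
\[
G(m)=\sum_{l>m}(l-m)\,l\lambda^l=(c_1m+c_2)\lambda^m,
\]
where $c_1=\sum_{h\ge1}h\lambda^h$ and $c_2=\sum_{h\ge1}h^2\lambda^h$ are rational. The first expression shows that $G(m-1)-2G(m)+G(m+1)=m\lambda^m$ for $m\ge1$. We charge a window with $k$ letters and $N$ ones the amount
\[
\psi(k,N)=\frac{N^3-N}{6}\,\lambda^k-G(8k-N).
\]

To put this charge in the form (\ref{eq_H}), let
\[
\bm f(k,N)=\big(\lambda^k,\ N\lambda^k,\ N^2\lambda^k,\ N^3\lambda^k,\ \lambda^{8k-N},\ (8k-N)\lambda^{8k-N}\big)^\top .
\]
Expanding each coordinate gives $\bm f(k+1,N+a)=\bm A_a\bm f(k,N)$ for rational matrices $\bm A_0,\bm A_1$. The absolute row sums are at most $8\lambda$ in the first four rows, and at most $9\lambda^7\le8\lambda$ in the last two. With $\bm b=\bm f(0,0)$ and $\bm c=(0,-\frac16,0,\frac16,-c_2,-c_1)^\top$, the function $g$ equals $\psi(k,N)$ on every window.

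The second difference of $\psi(k,\cdot)$ at $j\in\{1,\dots,k-1\}$ is
\[
\chi(k,j)=j\lambda^k-(8k-j)\lambda^{8k-j}\ge\lambda^k(1-8k\lambda^{6k})>0 .
\]
So $\psi(k,\cdot)$ is strictly convex on $\{0,\dots,k\}$, and
\[
\psi(k,N)=\psi(k,0)+N\big(\psi(k,1)-\psi(k,0)\big)+\sum_{j=1}^{k-1}\chi(k,j)\max(N-j,0).
\]
The line that agrees with $\psi(k,\cdot)$ at $\lfloor\omega k\rfloor$ and $\lfloor\omega k\rfloor+1$ is therefore $\xi_kN+\zeta_k$, where
\[
\xi_k=\psi(k,1)-\psi(k,0)+\sum_{1\le j<\omega k}\chi(k,j),\qquad
\zeta_k=\psi(k,0)-\sum_{1\le j<\omega k}j\chi(k,j).
\]
Define $E=\psi(k,N)-\xi_kN-\zeta_k$ on words with $k$ letters and $N$ ones. By strict convexity, $E\ge0$, with equality exactly on balanced words.

For every $k\ge1$, the word $w_0\cdots w_{T-1}$ has $T+O(k)$ windows of length $k$, and together they contain $k\sum_{t<T}w_t+O(k^2)$ ones. This also holds for $k>T$, when there are no such windows. Since $\xi_k$ and $\zeta_k$ are $O(k^3\lambda^k)$, the errors are summable over $k$. Thus (\ref{eq_ground}) holds with
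\[
\gamma=\sum_{k\ge1}k\xi_k,\qquad V=\sum_{k\ge1}\zeta_k .
\]

It remains to prove that $\gamma$ and $V+S$ are rational. The sums $\sum_kk(\psi(k,1)-\psi(k,0))$ and $\sum_k\psi(k,0)$ are rational by the formula for $G$. In the second term of $\chi$ we change variables by $\tau$ and apply (\ref{eq_cone}). All sums converge absolutely, and we obtain
\begin{align*}
\sum_{\mathcal C}k\chi(k,j)&=\sum_{\mathcal C}jk\lambda^k-\sum_{\tau\mathcal C}jk\lambda^k=\sum_{\mathcal C_0}jk\lambda^k,\\
\sum_{\mathcal C}j\chi(k,j)&=\sum_{\mathcal C}j^2\lambda^k-\sum_{\tau\mathcal C}(8j-k)k\lambda^k=S+\sum_{\mathcal C_0}(8j-k)k\lambda^k .
\end{align*}
Both sums over $\mathcal C_0$ are rational, as required.
\end{proof}

The number $S$ is a combination of derivatives of a Hecke--Mahler series, a class studied by \citet{Mahler29} and \citet{Nishioka93}. The coefficient 8 was chosen to allow a short direct proof of its transcendence. We use the theorem of \citet{Roth55}: if $x$ is irrational and algebraic and $\varrho>2$, then only finitely many fractions $p/q$ satisfy $|x-p/q|<q^{-\varrho}$.

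\begin{lemma}\label{lem_roth}
The number $S$ is transcendental.
\end{lemma}

\begin{proof}
The map $\tau^{-1}$ strictly decreases the first coordinate on $\tau\mathcal C$. So (\ref{eq_cone}) gives $\mathcal C=\bigsqcup_{m\ge0}\tau^m\mathcal C_0$. Write $\tau^m(1,0)=(q_m,q_{m-1})$, so that $q_0=1$, $q_1=8$ and $q_2=63$. For $m\ge0$, the point $(q_{m+1},q_m)=\tau^m(8,1)$ lies in $\mathcal C$, and hence $q_m<\omega q_{m+1}$.

The point $\tau^m(h+8l,l)$ has first coordinate $hq_m+lq_{m+1}$, and the value of $Q$ there is $h^2+8hl+l^2$. Therefore
\[
S=\sum_{m\ge0}R(\lambda^{q_m},\lambda^{q_{m+1}}),\qquad
R(x,y)=\sum_{h\ge0,\ l\ge1}(h^2+8hl+l^2)x^hy^l .
\]
Let $S_M$ be the sum of the terms with $m<M$. For an integer $X\ge2$ and $e\in\{0,1,2\}$, the number $(X-1)^3\sum_hh^eX^{-h}$ is an integer, whether the sum starts at $0$ or at $1$. So $P_MS_M$ is an integer, where
\[
P_M=\prod_{m=0}^M(Z^{q_m}-1)^3\le Z^{3\omega q_{M+1}/(1-\omega)}\le Z^{0.45\,q_{M+1}} .
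\]
For $0<x,y\le\frac12$ we have $0<R(x,y)\le2R(\frac12,\frac12)\,y$. Consequently,
\[
0<S-S_M=O(Z^{-q_{M+1}})=O(P_M^{-2.2}).
\]
If $S$ were rational with denominator $q$, then $S-S_M\ge1/(qP_M)$, which fails for large $M$. The fractions $S_M$ are distinct, so Roth's theorem with $\varrho=2.1$ excludes an irrational algebraic $S$.
\end{proof}

Combining the three lemmas gives our main example.

\begin{theorem}\label{thm_trans}
For every quadratic criterion with $W_{12}\ne0$ and every rational $\delta\in(0,1)$, there is a $\delta$-uniform game with $|\mathcal S_1|=10$ and $|\mathcal S_2|=4$ that has the following properties.
\begin{itemize}
\item[(a)] The optimal value $J^*$ is transcendental. It is attained when players 1 and 2 both take action $\lfloor(t+1)\omega\rfloor-\lfloor t\omega\rfloor$ at time $t$.
\item[(b)] Under every optimal policy, the expected frequency with which player 1 takes action 1 converges to $\omega=4-\sqrt{15}$.
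\item[(c)] There is no optimal policy in which player 1 has finite memory.
\end{itemize}
\end{theorem}

\begin{proof}
Take $Z\ge1600/\delta$ and apply Lemma~\ref{lem_sim} to the word cost of Lemma~\ref{lem_word}. By (\ref{eq_key}) and (\ref{eq_ground}), every policy $u$ has a sequence $w$ with
\begin{equation}\label{eq_gap}
T\big(J^u_T-J_0-\nu\epsilon V\big)\ge\nu\epsilon\sum_{0\le s\le t<T}E(w_s\cdots w_t)+\frac\nu4\sum_{t<T}|\alpha_t-w_t|-O(1).
\end{equation}
Hence $J^*\ge J_0+\nu\epsilon V$. All windows of the sequence in (a) are balanced, and it is admissible because $2\omega<1$. By Lemma~\ref{lem_sim}(a), it attains this bound. The numbers $J_0$, $\nu\epsilon>0$ and $V+S$ are rational, so Lemma~\ref{lem_roth} proves (a).

If $u$ is optimal, both sums in (\ref{eq_gap}) are $o(T)$. For fixed $k$, the function $E$ is bounded away from zero on unbalanced words of length $k$. So all but $o(T)$ windows of length $k$ are balanced. Counting their ones gives $\limsup_T|\frac1T\sum_{t<T}w_t-\omega|\le1/k$. Since $k$ is arbitrary and $\sum_{t<T}|\alpha_t-w_t|=o(T)$, we obtain (b).

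If player 1 has finite memory, then this player's state and memory form a finite homogeneous Markov chain. Hence $\alpha_t$ converges along each residue class modulo some integer. Under an optimal policy, each of these limits must be 0 or 1, because $w_t\in\{0,1\}$ and $\sum_{t<T}|\alpha_t-w_t|=o(T)$. The frequency in (b) would then be rational, a contradiction.
\end{proof}

\noindent\textbf{Remark 2.} The same word cost gives a blind MDP with seven states, two actions, rational costs and positive rational transition probabilities whose optimal average cost is transcendental. In the construction of player 1, keep only the states $1,\dots,6,o$, take $K_1=7$, and use the cost $\ell_1$. The proof of (\ref{eq_compare}) shows that the action sequence $w$ has expected total cost $H_T(w)+O(1)$. By (\ref{eq_ground}), the optimal average cost is $V$.

\medskip
One could still hope to recognize the games in which stationary policies happen to be optimal. To exclude this, we use the undecidability of emptiness for probabilistic automata, in the form given by \citet[Theorem~6]{Rote24} following \citet{Hirvensalo07}. Given two rational stochastic $20\times20$ matrices $\bm M_1,\bm M_2$, it is undecidable whether some product satisfies
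\begin{equation}\label{eq_pfa}
(\bm M_{j_1}\cdots\bm M_{j_m})_{2,1}>1/20 .
\end{equation}
We pass from finite words to long-run averages by repeating a word with a separator, as in \citet{Blondel00} and \citet{Chatterjee24}.

\begin{theorem}\label{thm_undec}
Fix a quadratic criterion with $W_{12}\ne0$ and a rational $\delta\in(0,1)$. It is undecidable whether a given $\delta$-uniform game with $|\mathcal S_1|=72$ and $|\mathcal S_2|=4$ has a stationary optimal policy. This remains true under the promise that always taking action 0 attains $J^{\rm SR}$.
\end{theorem}

\begin{proof}
Encode $\bm j=(j_1,\dots,j_m)\in\{1,2\}^m$, $m\ge0$, by the binary word
\[
\mathrm{code}(\bm j)=\mathtt{1000}\ \mathtt{10}^{j_1}\cdots\mathtt{10}^{j_m}\ \mathtt{1000},
\]
where $\mathtt{10}^j$ is a one followed by $j$ zeros. Build a graph with the 68 vertices $I_0,\dots,I_3$, $O_1,\dots,O_4$, and $v_p,v_p',v_p''$ for $1\le p\le20$. Its edges carry the binary labels shown below, and have weight 1 unless stated otherwise.
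\begin{itemize}
\item There is a path $I_0\xrightarrow{1}I_1\xrightarrow{0}I_2\xrightarrow{0}I_3\xrightarrow{0}v_2$.
\item For each $p$, there is a path $v_p\xrightarrow{1}v_p'\xrightarrow{0}v_p''$.
\item For all $p,q$, there are edges $v_p'\xrightarrow{0}v_q$ of weight $(\bm M_1)_{pq}$ and $v_p''\xrightarrow{0}v_q$ of weight $(\bm M_2)_{pq}$.
\item For each $p$, there is an edge $v_p\xrightarrow{1}O_1$ of weight $\frac1{20}-\mathbf 1\{p=1\}$.
\item There is a path $O_1\xrightarrow{0}O_2\xrightarrow{0}O_3\xrightarrow{0}O_4$.
\end{itemize}
Let $\bm A_a$ be $\lambda$ times the transposed weighted adjacency matrix of the edges labeled $a$. Here $\lambda>0$ is rational and small enough for Lemma~\ref{lem_sim}. Let $\bm b$ and $\bm c$ be the unit vectors at $I_0$ and $O_4$, and let $\gamma=0$. Summing over paths, we see that $g$ vanishes on words that are not codes, and
\[
g(\mathrm{code}(\bm j))=\lambda^{|\mathrm{code}(\bm j)|}\Big[\frac1{20}-(\bm M_{j_1}\cdots\bm M_{j_m})_{2,1}\Big].
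\]
In the game of Lemma~\ref{lem_sim}, always taking action 0 attains $J^{\rm SR}=J_0$.

If no product satisfies (\ref{eq_pfa}), then $g\ge0$, and (\ref{eq_key}) gives $J^*=J_0$. If $\bm j$ satisfies (\ref{eq_pfa}), let $w$ repeat the block $\mathtt{1000}\ \mathtt{10}^{j_1}\cdots\mathtt{10}^{j_m}$ forever. This sequence is admissible and contains $\mathtt{1000}$ exactly once per period. A code contains $\mathtt{1000}$ only as its prefix and its suffix. So the only windows of $w$ that are codes are copies of $\mathrm{code}(\bm j)$, one per period. Thus $H_T(w)/T$ has a negative limit, and Lemma~\ref{lem_sim}(a) gives $J^*<J_0$. A test for $J^*=J^{\rm SR}$ would therefore decide (\ref{eq_pfa}).
\end{proof}

Our last theorem shows that, for these games, the two negative results do not extend to approximate optimality. It parallels the approximation theorem of \citet{Chatterjee24}.

\begin{theorem}\label{thm_approx}
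For any quadratic criterion and any game with rational data and positive transition probabilities, $J^*$ can be computed to any prescribed accuracy. It is the infimum of $J^u$ over periodic deterministic policies.
\end{theorem}

\begin{proof}
Let $\bm z_T^u=\big(\frac1T\sum_{t<T}\E^u[\bm r_t^\top\bm W\bm r_t],\,\bm\mu_T\big)$. By (\ref{eq_J}), $J_T^u=\Psi(\bm z_T^u)$ for a fixed rational quadratic polynomial $\Psi$. By independence, $\bm z_T^u$ depends only on each player's state-action distribution at each epoch. We may therefore assume that all players use Markov policies \citep[Theorem~5.5.1]{Puterman94}.

Let $\mathcal P_T$ be the convex hull of the finitely many vectors $\bm z_T^u$ of deterministic Markov joint policies. It contains the vectors of randomized Markov policies, since all random choices can be drawn in advance. Let $p>0$ be the smallest transition probability. Two copies of the game that use the same Markov decision rules from different initial distributions are within total variation distance $n(1-p)^t$ after $t$ steps. Changing the initial distribution thus changes $\bm z^u_T$ by at most $C/T$, for a computable constant $C$.

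Cut any Markov policy into blocks of length $T$. This shows that all limit points of $\bm z^u_{T'}$, as $T'\to\infty$, lie within $C/T$ of $\mathcal P_T$. Conversely, any rational convex combination of the vertices of $\mathcal P_T$ is realized within $C/T$ by cycling through the corresponding deterministic blocks with suitable multiplicities. The polynomial $\Psi$ is Lipschitz on the bounded set involved. So both $J^*$ and the infimum over periodic deterministic policies are within $C'/T$ of $\min_{\mathcal P_T}\Psi$, for a computable $C'$. This minimum can be approximated by a grid search over convex combinations.
\end{proof}

\section{Numerical Example}\label{sec_example}

In the energy management problem of \citet{Xia25}, $r_{i,t}$ is the power that microgrid $i$ sells to the main grid. The main grid then sells $-\sum_ir_{i,t}$. Counting it as a member of the team gives Example~2 with $\theta=-1$, so that $\bm W=\bm B=\bm I+\bm1\bm1^\top$ and $\Lambda=1/2$ for every $n\ge2$. By Lemma~\ref{lem_stat} and Theorem~\ref{thm_price}, the best stationary deterministic policy has at most twice the minimum team variance. Over all games, the factor 2 cannot be reduced.

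To illustrate this, take two stylized microgrids that alternate between buying and selling one unit of power. We model them by the two-state chains in the proof of Theorem~\ref{thm_price}, with $\bm v=(1,-1)^\top$. A stationary policy has team variance $4+2\mu_1\mu_2$, and each $\mu_i$ ranges between $-\eta/(2+\eta)$ and $\eta/(2+\eta)$. Hence $J^{\rm SD}=4-2\eta^2/(2+\eta)^2$. The period-two policy tries to make one microgrid buy while the other sells. By (\ref{eq_period2}), its team variance is $4-2(1-\eta)^2/(1+\eta)^2$. Table~\ref{tab} evaluates these formulas.

\begin{table}[htbp]
\centering
\caption{Team variance of two microgrids and the main grid.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\eta$ & best stationary policy & period-two policy & ratio\\
\midrule
0.5 & 3.920 & 3.778 & 0.964\\
0.1 & 3.995 & 2.661 & 0.666\\
0.01 & 4.000 & 2.078 & 0.520\\
\bottomrule
\end{tabular}
\end{table}

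For a general rational $\theta\ne0$ we have $\Lambda=1/(1+\theta^2)$, so weak coupling costs stationary policies little. However, $W_{12}=\theta^2$ is still nonzero, and Theorems~\ref{thm_trans} and~\ref{thm_undec} apply to the games constructed there. For two active members and one passive member, the minimum team variance can be transcendental, and no algorithm decides whether a stationary policy attains it.

\section{Conclusion}\label{sec_conclusion}

We have determined how far the optimality of stationary policies for team variance extends among quadratic criteria on separately controlled ergodic chains. It holds in all games exactly when the criterion has no covariance term. With such a term, stationary equilibria survive, and their best cost is within the sharp factor $1/\Lambda$ of the optimum when $\Lambda>0$. Exact optimization changes in kind, even for nearly uniform chains: optimal policies may need infinite memory, optimal values may be transcendental, and optimality of stationary policies is undecidable.

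Our hard games are specially constructed, and we have not tried to minimize their numbers of states. It would be useful to know whether the same phenomena occur for two-state chains or for the battery dynamics of actual microgrids. Another open direction is a decentralized improvement algorithm for periodic policies, in which a periodic sequence of signals replaces the single team mean.

\end{document}
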